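# Approximating Nonlinear Control Systems by Exactly Feedback Linearizable Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polyflow method replaces a differential equation, on a compact set, by one that is exactly linearizable. Motivated by it, we ask which smooth control-affine systems with $n$ states and $m$ inputs are limits of feedback linearizable systems of the same size. Let $r\ge0$, $k=\lfloor r\rfloor$ and $n\ge m(k+1)+2$. Consider a point where the drift, the input fields and their first $k$ iterated brackets with the drift are linearly independent. We prove that the system is such a limit in $C^r$, on a fixed neighborhood of the point, if and only if it satisfies the first $k+1$ of the classical involutivity conditions.

In particular, a single-input system with $n\ge3$ is a uniform limit of linearizable, hence flat, systems near every point where its two vector fields are independent. After a clock and one integrator per input are added, every smooth system is such a limit on every compact set. We also show that uniform approximation is impossible near a generic equilibrium with three states and one input.

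## I. Introduction

Nonlinear control borrows from linear theory in two classical ways: **i)** exact transformations, such as feedback linearization and flatness [2]–[4], which are valid on open sets but exist only for special systems; **ii)** expansions at an operating point [8], which are widely applicable but lose accuracy away from that point. For differential equations, Jungers and Tabuada [1] proposed to combine the two, by replacing the equation on a whole compact set with an exactly linearizable one, a *polyflow*. They suggested that the same idea should lead to approximate notions of feedback linearization and flatness.

Our goal is to find out when such approximations exist. Consider

$$\dot x=f(x)+\sum_{i=1}^m u_i\,g_i(x),\qquad x\in\mathbb R^n, \tag{1}$$

where all vector fields are $C^\infty$, and fix a compact set $K$. Can we change $f$ and the $g_i$ by an arbitrarily small amount, so that one change of coordinates and one feedback make the system linear on all of $K$? The set $K$ is not allowed to shrink with the error.

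One would expect a negative answer, since linearizability is governed by a list of involutivity conditions that generic systems violate. In fact, under the independence and dimension assumptions of Theorem 2, approximation in $C^r$ is locally possible exactly when the first $\lfloor r\rfloor+1$ conditions of the list hold. With one input the first condition is automatic. There is then no obstruction for $r<1$, and the first one appears at $r=1$.

We prove three further results.

- For systems driven through integrators, with at least two other states, approximation is possible on every compact set on which one of these states has positive velocity (Theorem 3).
- A driftless system with two independent input fields and $n\ge4$ is locally a uniform limit of systems equivalent to the chained form (Theorem 4).
- For $n=3$ and $m=1$, a generic equilibrium is a topological obstruction, even to uniform approximation (Theorem 5).

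We leave equilibria in higher dimension open. Our results concern the approximation of models, and we make no claim on the robustness of controllers designed from them.

### A. Related work

Feedback linearizable systems were characterized in [2], [3]. In smooth topologies, linearizability and flatness are non-generic [5], [6]. Allowing the linearizing transformation to be merely continuous gains almost nothing [7].

The closest work is on approximate feedback linearization, surveyed in [12]. Krener [8] linearizes up to a given order at a point, and Kang and Krener [9] describe the quadratic terms that cannot be removed. Other methods neglect selected terms [10], or bound the error by the defect of integrability [11]. To our knowledge, none of them makes the error tend to zero on a fixed open set for a system that violates the involutivity conditions. In [4], fast inputs turn some non-flat mechanical systems into flat averaged systems with more inputs. Here the roles are reversed: the oscillating system is flat, its average is the given system, and no input is added.

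Our construction follows the corrugation idea of Nash [13] and Gromov [14], and uses standard higher-order averaging [15]. It also uses the flexibility of curves with nonzero Wronskian [16], [17], which has served to construct Engel structures [18].

## II. Lie brackets and feedback linearization

**Definition 1 (Linearizability distributions).** Let $\mathrm{ad}_f^0g=g$ and $\mathrm{ad}_f^{j+1}g=[f,\mathrm{ad}_f^jg]$. We set

$$D_j=\operatorname{span}\{\mathrm{ad}_f^lg_i:\ 0\le l\le j,\ 1\le i\le m\}.$$

A distribution is *involutive* if its sections are closed under Lie brackets.

**Definition 2 (Feedback linearization).** System (1) is *linearizable on $K$* if there is a diffeomorphism $z=\Phi(x)$, from a neighborhood of $K$ onto an open subset of $\mathbb R^n$, that transforms it into

$$\dot z=Az+Bw,\qquad w=\alpha(x)+\Delta(x)u.$$

Here $(A,B)$ is controllable, $\alpha$ and $\Delta$ are smooth, and $\Delta(x)$ is an invertible $m\times m$ matrix.

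Such a system is flat [4]. We recall the classical test.

**Theorem 1 ([2], [3]).** *System (1) is linearizable on a neighborhood of $x^*$ if and only if, near $x^*$, all the $D_j$ are involutive and of constant rank, and $D_{n-1}$ has rank $n$.*

## III. Introducing approximability

Throughout, $r\ge0$ is real and $k=\lfloor r\rfloor$. The $C^r$ norm on a compact set bounds the derivatives of order at most $k$ and, when $r>k$, their Hölder constants of exponent $r-k$.

**Definition 3 (Approximability).** System (1) is *$C^r$-approximable on $K$* if $(f,g_1,\dots,g_m)$ is a limit, in the $C^r$ norm on $K$, of smooth systems that are linearizable on $K$.

This property passes to $C^r$ limits. It is also invariant under a fixed smooth change of coordinates or invertible feedback, since these operations preserve linearizability and are continuous in $C^r$.

We will work with systems of the form

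$$\Sigma(F):\qquad \dot y=F(y,v),\qquad v^{(k+1)}=u, \tag{2}$$

where $y\in\mathbb R^p$ and $v\in\mathbb R^m$. The state is $(y,\xi)$, with $\xi=(v,\dot v,\dots,v^{(k)})$. The following reduction is the first part of the usual proof of Theorem 1.

**Proposition 1.** *Suppose that, near $x^*$, each $D_j$ with $j\le k$ is involutive of rank $m(j+1)$. Then a local change of coordinates and an invertible feedback bring (1) to the form (2), with $p=n-m(k+1)$. Moreover, $F$ vanishes exactly where $f\in D_k$.*

*Proof.* By the Frobenius theorem there are coordinates $(y,x^k,\dots,x^0)$, with $x^j\in\mathbb R^m$, in which $D_j$ is spanned by $\partial_{x^0},\dots,\partial_{x^j}$. Since $D_{j+1}=D_j+[f,D_j]$, the velocity $\dot y$ depends only on $(y,x^k)$. For the same reason $\dot x^{j+1}$ depends only on $(y,x^k,\dots,x^j)$, with an invertible derivative in $x^j$.

Set $v=x^k$. Then $(y,v,\dots,v^{(k)})$ are local coordinates, and $v^{(k+1)}$ is an invertible affine function of $u$. Finally, $F$ represents $f$ modulo $D_k$. ∎

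## IV. The technique: sharing one input among thin layers

In (2), the variable $v$ may move the velocity $\dot y$ in many directions at once. We will slice the state space into thin layers, in each of which $v$ acts in only one direction. A trajectory crosses many layers and sees their average.

Fix an open ball $\Xi\subset\mathbb R^{m(k+1)}$, and let $X=\mathbb R^p\times\Xi$. We denote the standard basis vectors by $e_i$.

**Definition 4 (Tame functions).** A function of some of the variables $(y,\xi)\in X$, $|u|\le1$, $\theta\in\mathbb R$ and $\varepsilon\in[0,\varepsilon_0]$ is *tame* if it is smooth and $1$-periodic in $\theta$, and if it and each of its derivatives are bounded. Its mean over $\theta$ is denoted by $\langle\cdot\rangle$.

**Definition 5 (Layered systems).** The system $\Sigma(F)$ on $X$ is *layered* if

$$F(y,v)=e_1+\sum_l\beta_l(y,v)\,b_l,\qquad \frac{\partial\beta_l}{\partial v_1}\ge0. \tag{3}$$

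Here the $b_l\in\mathbb R^p$ are constant, and the smooth function $\beta_l$ vanishes for $y_1\notin J_l$. The *layers* $J_l$ form a locally finite family of disjoint compact intervals of positive length.

Before the general argument, we give an example in which a similar sharing can be written in closed form.

**Example 1.** Let $q\in\mathbb C\simeq\mathbb R^2$ and $|v|\le1$, and consider

$$\dot s=1,\qquad \dot q=\varphi(v):=v+iv^2,\qquad \dot v=u.$$

The distribution $D_1$ is not involutive. Put $\theta=s/\varepsilon$ and

$$\beta=5v+2\operatorname{Re}(\varphi e^{-i\theta}),\qquad \Gamma=-5iv\,e^{i\theta}-\tfrac i2\bar\varphi\,e^{2i\theta}.$$

Then $\partial_v\beta>0$ and $\varphi+\partial_\theta\Gamma=e^{i\theta}\beta$. Replace the second equation by $\dot q=\varphi-\varepsilon(\partial_v\Gamma)u$, which changes the input field by $O(\varepsilon)$. The variable $\zeta=e^{-i\theta}(q+\varepsilon\Gamma)$ now satisfies exactly

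$$\dot\zeta=-i\zeta/\varepsilon+\beta.$$

In the coordinates $(s,\zeta,\beta)$, replace also $\dot s=1$ by $\dot s=1+\nu\operatorname{Im}\zeta$, with $\nu>0$ as small as we like. Then $s$ and its first three derivatives form an invertible affine function of $(s,\zeta,\beta)$. They linearize the system on the whole region $|v|\le1$.

## V. Theoretical results

### A. Main result

**Theorem 2.** *Let $r\ge0$, $k=\lfloor r\rfloor$ and $n\ge m(k+1)+2$. Suppose that $f$ and the vector fields $\mathrm{ad}_f^jg_i$, for $0\le j\le k$ and $1\le i\le m$, are linearly independent at $x^*$. Then (1) is $C^r$-approximable on some compact neighborhood of $x^*$ if and only if $D_0,\dots,D_k$ are involutive near $x^*$.*

The "only if" part uses only the independence of the $\mathrm{ad}_f^jg_i$. In the excluded dimensions, if the ranks are maximal, then $D_{k+1}$ has rank $n$ and the same conditions already give exact linearizability.

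The "if" part follows from a non-local statement.

**Theorem 3.** *Consider (2) with $p\ge2$ and $k=\lfloor r\rfloor$. It is $C^r$-approximable on every compact set on which $F_1>0$.*

Taking a clock as the first coordinate, we obtain a result with no condition on the dynamics.

**Corollary 1.** *Let $\dot q=G(q,v)$ be any smooth control system on $\mathbb R^\ell$, $\ell\ge1$, and let $k=\lfloor r\rfloor$. Its extension*

$$\dot s=1,\qquad \dot q=G(q,v),\qquad v^{(k+1)}=u$$

*is $C^r$-approximable on every compact set.*

The proof of Theorem 3 has two parts. Averaging, applied twice, reduces the problem to layered systems. We then choose a linearizing output on each layer and join these outputs across the gaps. We start with the three tools that are needed.

**Proposition 2 (Averaging).** *Let $s=y_i$ be one of the coordinates. Let $F(y,v)$ and $E(y,v,\theta)$ be tame, with $\inf F_i>0$, $\inf E_i>0$ and*

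$$\big\langle (F-E)/E_i\big\rangle=0. \tag{4}$$

*Set $E^\varepsilon(y,v)=E(y,v,s/\varepsilon)$. For small $\varepsilon>0$, a diffeomorphism of $X$ transforms $\Sigma(E^\varepsilon)$ into a system at $C^r$ distance $O(\varepsilon^{k+1-r})$ from $\Sigma(F)$.*

*Proof.* We use substitutions that keep $\xi$ fixed and have the form

$$y^+=y+\varepsilon\Gamma,\qquad \theta^+=\theta+\Gamma_i, \tag{5}$$

where $\Gamma(y,\xi,\theta,\varepsilon)$ is tame and $\inf(1+\partial_\theta\Gamma_i)>0$.

For small $\varepsilon$ such a substitution is invertible. Indeed, the second equation is solved for $\theta$ by monotonicity, and the first is then solved for $y$ by contraction. By implicit differentiation, tame functions remain tame in the new variables. Since (5) preserves $s-\varepsilon\theta$, its restriction to $\theta=s/\varepsilon$ is a diffeomorphism of $X$.

By (4) there is a tame $\Gamma(y,v,\theta)$ with $\partial_\theta\Gamma=(F-E)/E_i$. It satisfies $1+\partial_\theta\Gamma_i=F_i/E_i$, so it can be used in (5). Along $\Sigma(E^\varepsilon)$,

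$$\dot y^+=E+(\partial_\theta\Gamma)E_i+\varepsilon\big((\partial_y\Gamma)E+(\partial_v\Gamma)\dot v\big)=F(y^+,v)+\varepsilon R_1,$$

with $R_1$ tame. Dropping the superscript, we have the case $j=1$ of

$$\dot y=F(y,v)+\varepsilon S_j+\varepsilon^jR_j. \tag{6}$$

Here $S_j$ and $R_j$ are tame and involve no derivative of $v$ beyond $v^{(j)}$, and $S_j$ does not depend on $\theta$.

Suppose that (6) holds for some $j\le k$. Choose a tame $H$, depending on the same variables as $R_j$, with

$$\partial_\theta H=(\langle R_j\rangle-R_j)/F_i.$$

Since $j\le k$, the function $H$ does not involve $u$. We may therefore apply (5) with $\Gamma=\varepsilon^jH$, which gives

$$\dot y^+=\dot y+\varepsilon^j(\partial_\theta H)\dot s+\varepsilon^{j+1}\Big((\partial_yH)\dot y+\sum_{l\le j}(\partial_{v^{(l)}}H)v^{(l+1)}\Big).$$

Both $(\dot s-F_i)/\varepsilon$ and $(y^+-y)/\varepsilon^{j+1}$ are tame. Hence (6) holds for $j+1$, with $S_{j+1}=S_j+\varepsilon^{j-1}\langle R_j\rangle$.

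We stop at $j=k+1$. Only the state has been transformed, so the system is still affine in $u$. Its vector fields are recovered by setting $u=0,e_1,\dots,e_m$. A tame function evaluated at $\theta=s/\varepsilon$ has $C^r$ norm $O(\varepsilon^{-r})$. The error is thus $O(\varepsilon+\varepsilon^{k+1-r})=O(\varepsilon^{k+1-r})$. ∎

Our second tool concerns curves $\eta(s)$ of row vectors in $\mathbb R^\ell$. The *Wronskian matrix* of $\eta$ has rows $\eta,\eta',\dots,\eta^{(\ell-1)}$, and $W(\eta)$ is its determinant. The next fact is essentially known [16], [17]. We prove it by a semigroup argument in the style of [19].

**Proposition 3 (Joining curves).** *Let $s_0<s_1$, and let two smooth curves in $\mathbb R^\ell$ with $W>0$ be given near $s_0$ and near $s_1$, respectively. There is a smooth curve on $[s_0,s_1]$, with $W>0$, that agrees with them near the endpoints.*

*Proof.* Wronskian matrices of curves with $W>0$ are the solutions, in $GL_\ell^+(\mathbb R)$, of

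$$Y'=(N+e_\ell\,a(s))Y,$$

where $N$ is the upper shift matrix and the row $a(s)$ is a control. The derivative of the endpoint map on $[0,T]$ is

$$\delta a\longmapsto Y(T)\int_0^T Y^{-1}e_\ell\;\delta a\,Y\,ds.$$

It is onto, even for smooth $\delta a$ supported in a given interval where $a$ is smooth. Indeed, $\delta a\,Y$ is an arbitrary row function, so it suffices that $Y^{-1}e_\ell$ spans $\mathbb R^\ell$ on that interval. If $\psi=\mu Y^{-1}$, with $\mu$ constant, has $\psi_\ell\equiv0$ there, then $\psi_j'=-\psi_{j-1}$ for $j\ge2$. This forces $\psi=0$.

The transition matrices of piecewise smooth controls, over all $T>0$, therefore form an open subsemigroup of $GL_\ell^+(\mathbb R)$. It contains the identity: take $T=1$ and a constant real $a$ for which $N+e_\ell a$ has distinct eigenvalues in $2\pi i\mathbb Z$. Since the group is connected, the semigroup is the whole group.

We can thus join short pieces of the two given curves. Smooth the control near its jumps, and restore the endpoint by the surjectivity above and the implicit function theorem. Finally, reparametrize the curve onto $[s_0,s_1]$ by an increasing diffeomorphism that is a translation near each end. This multiplies $W$ by a positive function. ∎

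The third tool is the central step.

**Proposition 4 (Layered systems).** *If $p\ge2$, a layered system is $C^r$-approximable on every compact set $K\subset X$.*

*Proof.* Write $y=(s,q)$ with $q\in\mathbb R^{p-1}$. We may discard the layers that lie away from $K$, and add one with $\beta_l=0$ at each end. Then there are finitely many layers, and the $y$-projection of $K$ lies in the interior of $I\times Q$. Here $I$ is the convex hull of the layers and $Q$ is a closed ball. After an arbitrarily small change of $b_l$, and moving a positive factor into $\beta_l$, we may assume that

$$b_l=\sigma_l(1,d_l),\qquad \sigma_l=\pm1,\quad d_l\in\mathbb R^{p-1}.$$

We look for a linearizing output of the form

$$h(s,q)=c(s)+\gamma(s)q,$$

where $\gamma$ is a row of $p-1$ functions. Put $z_j=\partial_s^{j-1}h$ for $1\le j\le p$. The Jacobian determinant of $y\mapsto z$ is

$$W(c'+\gamma'q,\ \gamma). \tag{7}$$

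*Step 1: the layers.* Choose open intervals $U_l\supset J_l$ with disjoint closures, and numbers $\delta,\lambda>0$. On $U_l$ set

$$\gamma(s)=\big(\pm1,\ \delta s,\ \dots,\ (\delta s)^{p-2}\big).$$

Then $\gamma^{(p-1)}=0$, the rows $\gamma,\dots,\gamma^{(p-2)}$ are independent, and $\gamma'=\delta\gamma N_l$ for a constant matrix $N_l$ independent of $\delta$. Expanding along the last row shows that, on $U_l$, (7) equals $\omega_l\,c^{(p)}(s)$ for a constant $\omega_l\ne0$. We choose the sign in $\gamma$ so that $\sigma_l\omega_l>0$. This is possible because $p\ge2$.

Let $c_0$ be a smooth function on $\mathbb R$ such that

$$c_0'=-\gamma d_l+\sigma_l\lambda\frac{s^{p-1}}{(p-1)!}\qquad\text{on each }U_l.$$

For $c=c_0$, there is a unique vector field $\tilde b_l=\sigma_l(1,\tilde d_l)$ on $U_l\times Q$ that is annihilated by $dz_1,\dots,dz_{p-1}$. It is given by

$$c_0^{(j+1)}+\gamma^{(j)}(\delta N_lq+\tilde d_l)=0,\qquad 0\le j\le p-2.$$

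For fixed $\delta$, this gives $\tilde d_l=d_l-\delta N_lq+O(\lambda)$, with all derivatives. We fix $\delta$ small and then $\lambda$ small, so that $\tilde b_l$ is as close to $b_l$ in $C^r$ as we wish. Note that

$$dz_p(\tilde b_l)=\sigma_lc_0^{(p)}=\lambda. \tag{8}$$

*Step 2: the gaps.* On $U_l$, choose a smooth function $c_1'$ that vanishes on $J_l$ and has $\sigma_lc_1^{(p)}>0$ on $U_l\setminus J_l$. Then $W(c_1',\gamma)=\omega_lc_1^{(p)}>0$ on $U_l\setminus J_l$. After shrinking the $U_l$, Proposition 3 extends the curve $(c_1',\gamma)$ across the gaps, with

$$W(c_1',\gamma)>0\qquad\text{on }I\setminus\textstyle\bigcup_lJ_l. \tag{9}$$

Let $c_1$ be a primitive, and write $\mathbf c=(c_1,c_1',\dots,c_1^{(p)})$. We claim that we can also arrange, on $I$,

$$\mathbf c(s)=\mathbf c(s')\ \text{ and }\ s\ne s'\quad\Longrightarrow\quad s,s'\text{ lie in the same }J_l. \tag{10}$$

Small smooth changes of $c_1'$ on a fixed compact subset of the gaps preserve (9). We first use such a change to make the constants $c_1|_{J_l}$ distinct. Then (10) holds on a closed neighborhood $\mathcal N\subset\bigcup U_l$ of the layers. Indeed, $c_1$ separates the neighborhoods of different layers, and $c_1^{(p-1)}$ is monotone on $U_l$, strictly so outside $J_l$.

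Next take a smooth $\phi\ge0$ with zero set $\mathcal N$, and replace $c_1$ by $c_1+\phi P$, where $P$ is a polynomial of degree at most $2p+1$. Let $s\ne s'$ and $s\notin\mathcal N$. By Hermite interpolation, the affine map $P\mapsto\mathbf c(s)-\mathbf c(s')$ is onto $\mathbb R^{p+1}$. The triples $(s,s',P)$ at which it vanishes thus form a submanifold of codimension $p+1\ge3$. Its projection on the space of polynomials has measure zero. Almost every small $P$ therefore gives both (9) and (10).

*Step 3: the approximating system.* Take $c=c_0+Cc_1$ with $C>0$. On $U_l\times Q$, the determinant (7) equals $\omega_l(c_0^{(p)}+Cc_1^{(p)})$ and is positive. On the remaining compact part of $I\times Q$, it equals $C\,W(c_1',\gamma)+O(1)$. So $y\mapsto z$ is a local diffeomorphism on $I\times Q$ for large $C$.

Let $Z$ be the vector field defined by $dz_j(Z)=0$ for $j<p$ and $dz_p(Z)=1$. Since $c_1$ is constant on $J_l$, equation (8) gives $\lambda Z=\tilde b_l$ on $J_l\times Q$, whatever the value of $C$. For $0<\nu\le1$ define

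$$\tilde F=e_1+\Big(\lambda\sum_l\beta_l+\nu v_1\Big)Z=e_1+\sum_l\beta_l\tilde b_l+\nu v_1Z.$$

Along $\Sigma(\tilde F)$ we have $\dot z_j=z_{j+1}$ for $1\le j\le p$, where

$$z_{p+1}:=\partial_s^ph+\lambda\sum_l\beta_l+\nu v_1,\qquad \frac{\partial z_{p+1}}{\partial v_1}\ge\nu.$$

Put $\bar v=(z_{p+1},v_2,\dots,v_m)$. For fixed $y$, the map $v\mapsto\bar v$ is injective and has an invertible derivative $\Delta$. For $j\ge1$, the time derivative $\bar v^{(j)}$ equals $\Delta v^{(j)}$ plus a function of $y,v,\dots,v^{(j-1)}$. Hence

$$\Phi=(z_1,\dots,z_p,\ \bar v,\dots,\bar v^{(k)})$$

is a local diffeomorphism. With the invertible feedback $w=\bar v^{(k+1)}$, it transforms $\Sigma(\tilde F)$ into $m$ chains of integrators.

*Step 4: injectivity.* We show that $(z_1,\dots,z_{p+1})$ determines $y$ on $K$, for all large $C$ and all $\nu\in(0,1]$. Otherwise there are, along a sequence $C\to\infty$, pairs of states with $(s,q)\ne(s',q')$ and equal values of

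$$(z_1,\dots,z_{p+1})=C\,\mathbf c(s)+O(1).$$

Passing to a subsequence, $s\to a$ and $s'\to a'$, with $\mathbf c(a)=\mathbf c(a')$. By (10) there are two cases.

If $a,a'\in J_l$, then eventually $s,s'\in U_l$. There $z_p=c^{(p-1)}(s)$ is strictly monotone, so $s=s'$. The independence of $\gamma,\dots,\gamma^{(p-2)}$ then gives $q=q'$.

Otherwise $a=a'$ lies in a gap. Let $Y$ be the Wronskian matrix of $(c_1',\gamma)$ at $a$, which is invertible by (9). Then

$$0=z(s,q)-z(s',q')=\big(Y+o(1)\big)\begin{bmatrix}C(s-s')\\ q-q'\end{bmatrix},$$

and again $(s,q)=(s',q')$. Both cases are contradictory.

Fix such a $C$. Once $y$ is known, $\Phi$ determines $v,\dots,v^{(k)}$ in turn. So $\Phi$ is a local diffeomorphism that is injective on the compact set $K$, and hence a diffeomorphism on a neighborhood of $K$. Finally, we choose $\nu$ so that $\nu v_1Z$ is as small in $C^r$ as we wish. ∎

We can now prove the two theorems.

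*Proof of Theorem 3.* Let $K$ be the compact set, and choose $\Xi$ so that $K\subset X$. Using a cutoff, we modify $F$ outside a neighborhood of the $(y,v)$-projection of $K$, so that $F$ is tame and $\inf F_1>0$. We prove approximability on all compact subsets of $X$. By Proposition 2, it suffices to prove this for the systems $\Sigma(E^\varepsilon)$, where $E$ is any field satisfying the hypotheses of that proposition. We make this reduction twice.

*First reduction.* Replacing $y_2$ by $y_2+Ly_1$ with $L$ large, we may assume that $\inf F_2>0$. Choose a smooth periodic function $\kappa(\theta)>0$ with $\min\kappa<\inf F_1$ and $\max\kappa>\sup F_1$. Choose smooth periodic functions $\rho_\pm>0$ of mean one with

$$\langle\rho_-\kappa\rangle<\inf F_1,\qquad \langle\rho_+\kappa\rangle>\sup F_1.$$

Let $\rho(y,v,\theta)$ be their convex combination that satisfies $\langle\rho\kappa\rangle=F_1(y,v)$. Set

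$$E=\big(\kappa(\theta),\ F_2/\rho,\ F_3,\dots,F_p\big).$$

Then $\langle(F-E)/E_2\rangle=\langle\rho(F-E)\rangle/F_2=0$, so Proposition 2 applies with $s=y_2$. For each fixed $\varepsilon$, the field $E^\varepsilon$ is tame and its first component is $\kappa(y_2/\varepsilon)$. We may therefore assume from now on that $F_1$ does not depend on $v$. Rescaling $y_1$, we may also assume that $F_1\le1$.

*Second reduction.* Choose smooth periodic functions $\chi_1\ge0$ and $\chi_i^\pm\ge0$, for $2\le i\le p$, each of mean one, whose supports are disjoint arcs of $\mathbb R/\mathbb Z$. Let $M$ bound all the functions $|\partial_{v_1}F_i|/(2F_1)$. Define

$$E_1=\frac1{1+(1/F_1-1)\chi_1},$$

$$E_i=\Big(\frac{F_i}{2F_1}+Mv_1\Big)\chi_i^++\Big(\frac{F_i}{2F_1}-Mv_1\Big)\chi_i^-,\qquad i\ge2.$$

Since $E_1=1$ on the supports of the $\chi_i^\pm$, we have $\langle1/E_1\rangle=1/F_1$ and $\langle E_i/E_1\rangle=F_i/F_1$. This is (4) with $s=y_1$.

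On the support of $\chi_i^\pm$, we have $E=e_1+\beta\,(\pm e_i)$ with $\partial_{v_1}\beta\ge0$. On the support of $\chi_1$, we have $E=e_1+\beta e_1$ with $\beta$ independent of $v$. Elsewhere $E=e_1$. Thus $\Sigma(E^\varepsilon)$ is layered, and Proposition 4 finishes the proof. ∎

*Proof of Theorem 2.* Suppose that $D_0,\dots,D_k$ are involutive. Proposition 1 gives the form (2), with $p\ge2$ and $F\ne0$ at $x^*$. After a linear change of $y$, we have $F_1>0$ on a compact neighborhood of $x^*$, and Theorem 3 applies.

Conversely, suppose that linearizable systems converge to (1) in $C^r$ on a neighborhood of $x^*$, and fix $j\le k$. Their brackets $\mathrm{ad}_f^lg_i$ with $l\le j$ converge uniformly. On a fixed small ball, their involutive distributions of index $j$ thus eventually have rank $m(j+1)$ and converge uniformly to $D_j$.

The rest is a standard argument. In suitable linear coordinates, $D_j$ has a unique local basis

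$$V_a=\partial_a+\sum_{b>m(j+1)}c_{ab}\,\partial_b,\qquad 1\le a\le m(j+1).$$

The corresponding bases of the approximating distributions converge uniformly to it. By involutivity, the vector fields in each of these bases commute. So do their flows, on a fixed short time interval. These flows converge to those of the $V_a$, by Gronwall's inequality with the Lipschitz constants of the $V_a$. Hence the $V_a$ commute, and $D_j$ is involutive. ∎

### B. Driftless systems

For systems $\dot x=u_1g_1+u_2g_2$, the role of the linear model is played by the *chained form* [20]:

$$\dot z_0=w_1,\qquad \dot z_j=z_{j+1}w_1\quad(1\le j\le n-2),\qquad \dot z_{n-1}=w_2.$$

**Theorem 4.** *Let $n\ge4$ and $0\le r<1$, and let $g_1,g_2$ be independent at $x^*$. On a fixed compact neighborhood $K$ of $x^*$, the pair $(g_1,g_2)$ is a $C^r$ limit of smooth pairs, each of which is brought to chained form on all of $K$ by one diffeomorphism and one invertible feedback.*

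*Proof.* After a local change of coordinates and a feedback, $g_2=\partial_v$ and $g_1=F(y,v)\cdot\partial_y$, with $y=(s,q)\in\mathbb R\times\mathbb R^{n-2}$ and $F_1\equiv1$. Extend $F$ to a tame field with $F_1\equiv1$, and regard $g_1$ as a drift. By the second reduction above, with $k=0$, it suffices to treat (3) on compact sets, with each $b_l$ a signed basis vector of the $q$-space.

Complete $b_l$ to a positively oriented basis $b_l,\hat e_1,\dots,\hat e_{n-3}$ of $\mathbb R^{n-2}$, which is possible since $n\ge4$. Near $J_l$, set $b(s)=b_l+\delta\sum_js^j\hat e_j$ with $\delta>0$. These curves have positive Wronskian, and Proposition 3 joins them into a single curve $b$ with $W(b)>0$. Choose $\delta$ small and then $\nu>0$ small. The field

$$\tilde g_1=\partial_s+\beta\,b(s)\cdot\partial_q,\qquad \beta=\sum_l\beta_l+\nu v,$$

is then as close to $g_1$ as we wish.

Following [21], define a row $\gamma(s)$ by $\gamma b^{(j)}=0$ for $j<n-3$ and $\gamma b^{(n-3)}=(-1)^{n-3}$. Differentiation gives $\gamma^{(i)}b^{(j)}=0$ for $i+j<n-3$, and $\gamma^{(i)}b^{(j)}=(-1)^j$ for $i+j=n-3$. In particular, $\gamma,\dots,\gamma^{(n-3)}$ are independent. Since $\partial_v\beta>0$, the functions

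$$z_0=s,\qquad z_j=\gamma^{(j-1)}q\quad(1\le j\le n-2),\qquad z_{n-1}=\gamma^{(n-2)}q+\beta$$

form a global coordinate system. With $w_1=u_1$ and $w_2=\dot z_{n-1}$, they bring $(\tilde g_1,g_2)$ to chained form. ∎

### C. An obstruction at equilibria

Our construction needs trajectories to cross the layers. The next result shows that the assumption on $f$ in Theorem 2 cannot simply be removed.

**Theorem 5.** *Let $n=3$, $m=1$ and $f(x^*)=0$. Suppose that the Jacobian linearization at $x^*$ is controllable and that $[g,[f,g]](x^*)\notin D_1(x^*)$. Then (1) is not $C^0$-approximable on any compact neighborhood $K$ of $x^*$.*

*Proof.* Write the system as $\dot y=F(y,v)$, $\dot v=u$, with $y\in\mathbb R^2$ and $x^*=0$. By assumption, $\partial_vF(0)$ and $\partial_v^2F(0)$ are independent. After a linear change of $y$, they equal $e_2$ and $e_1$, respectively. Controllability then means that $\partial_{y_2}F_1(0)\ne0$.

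*Velocities that surround the origin.* Fix a small $a>0$ such that $\{0\}\times[-2a,2a]$ lies in the interior of $K$, $\partial_vF_2>0$ on this segment, and $F_1(0,\pm a)>0$. For $y$ near $0$, let $v_0(y)$ be the zero of $F_2(y,\cdot)$. The function $F_1(y,v_0(y))$ vanishes at $0$ and has a nonzero differential there. So it is negative at points $y^0$ arbitrarily close to $0$.

For such a point, $F(y^0,v)\ne0$ whenever $|v|\le2a$. Put $(a_1,a_2,a_3)=(-a,v_0(y^0),a)$ and $V_i=F(y^0,a_i)$. These three vectors have sign patterns $(+,-)$, $(-,0)$ and $(+,+)$. Hence $\sum\tau_iV_i=0$ for some $\tau_i>0$. Let $U$ be a small open disc centered at $y^0$, such that $F\ne0$ on a neighborhood of $\bar U\times[-2a,2a]$ contained in $K$.

Let $\mu=(\mu_1,\mu_2)$ range over a closed disc of radius less than $\min\tau_i$, centered at $0$, and put $\mu_3=0$. Starting from $(y^0,a_1)$, hold $v=a_i$ for a time $\eta(\tau_i+\mu_i)$, for $i=1,2,3$ in turn. Between these values, move $v$ linearly in time $\eta^2$. The total displacement of $y$ is

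$$\eta(\mu_1V_1+\mu_2V_2)+O(\eta^2).$$

Fix $\eta>0$ so small that $y$ stays in $U$ and the displacement has nonzero winding number about $0$ on the boundary of the disc of parameters.

*A closed loop for every nearby system.* Let $(\tilde f,\tilde g)$ be smooth and uniformly $\varepsilon$-close to $(f,g)$. The orbits of $\tilde g$ through $U\times\{0\}$ are graphs over $|v|<2a$, with slope $O(\varepsilon)$. They fill a tube $\mathcal T$ and define a projection $\Pi:\mathcal T\to U$ with $|\Pi-y|=O(\varepsilon)$. For small $\varepsilon$, the fields $\tilde f$ and $\tilde g$ are independent on $\mathcal T$.

Apply the inputs above to the perturbed system. By Gronwall's inequality, its trajectories are $O(\varepsilon)$-close to the original ones and stay in $\mathcal T$. The displacement of $\Pi$ is continuous in $\mu$ and has the same winding number, so it vanishes for some $\mu$. We obtain a trajectory of positive duration whose projection is a closed loop.

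*No such loop exists for a linearizable system.* Suppose that $(\tilde f,\tilde g)$ is linearizable on $K$. We may take the linear system to be $\dot z_1=z_2$, $\dot z_2=z_3$, $\dot z_3=w$. The functions $z_1,z_2$ are constant along $\tilde g$, so they descend to $U$, with $dz_2\ne0$. The independence of $\tilde f$ and $\tilde g$ means that $(z_2,z_3)\ne(0,0)$ on $\mathcal T$.

Let $S$ be a component of $\{z_2=0\}\subset U$. It is a smooth curve that is closed as a subset of $U$, so it separates $U$ by the Jordan curve theorem. On the connected set $\Pi^{-1}(S)$, the function $z_3=\dot z_2$ has a constant nonzero sign. Projected trajectories therefore cross $S$ transversally and always in the same direction, and a closed loop cannot meet $S$.

It follows that $z_2\ne0$ along our loop. Then $z_1$ is strictly monotone along it, which is a contradiction. ∎

### D. Discussion

The direct analogue of the polyflow method would project (1) onto the nearest linearizable system, in the infinity norm on $K$. Wherever our approximation results apply, the distance to be minimized is zero. A nearest system then exists only if (1) already coincides on $K$ with a linearizable one. Under the assumptions of Theorem 2, the $C^r$ distance detects a failure of involutivity that first occurs in $D_j$ exactly when $r\ge j$.

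On the positive side, linearizable models can reproduce these systems to any accuracy. By Gronwall's inequality, they approximate all trajectories that stay in a fixed compact subset of the interior of $K$, uniformly over bounded inputs and bounded horizons. In particular, no such experiment of finite precision can refute linearizability. One may even take $\Phi$, $\alpha$ and $\Delta$ to be polynomial: approximate them in $C^{k+2}$, and define the system from Definition 2. However, our linearizing maps oscillate more and more as the error decreases.

The proof of Theorem 5 relies on curves separating the plane, and we know of no similar obstruction in higher dimension. We have not been able to prove the following.

**Conjecture 1.** *If $n\ge4$ and $m=1$, then (1) is $C^0$-approximable on a neighborhood of every equilibrium whose Jacobian linearization is controllable.*

## VI. Examples

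### A. The ball and beam

A standard example of a system that is not feedback linearizable is [10]

$$\dot x_1=x_2,\qquad \dot x_2=b(x_1x_4^2-a\sin x_3),\qquad \dot x_3=x_4,\qquad \dot x_4=u,$$

with $a,b>0$. It has the form (2) with $k=0$ and $v=x_4$. Taking $\pm x_1$ or $\pm x_3$ as the first coordinate, Theorem 3 shows that it is $C^r$-approximable, for all $r<1$, on every compact set on which $x_2$ or $x_4$ has a fixed strict sign.

On the other hand,

$$\mathrm{ad}_fg=-(0,\,2bx_1x_4,\,1,\,0),\qquad [g,\mathrm{ad}_fg]=-(0,\,2bx_1,\,0,\,0).$$

So $D_1$ has rank two and is not involutive where $x_1\ne0$. The system is therefore not $C^1$-approximable on any compact set with nonempty interior.

### B. A quadratic normal form

The system

$$\dot y_1=y_2+v^2,\qquad \dot y_2=v,\qquad \dot v=u$$

contains the simplest quadratic term that feedback cannot remove [9]. By Theorem 2, it is $C^r$-approximable, for all $r<1$, near every point outside the line $y_2=v=0$. By Theorem 5, it is not even $C^0$-approximable near any point of that line.

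## VII. Conclusion

We studied the extension of the polyflow idea to feedback linearization that was proposed in [1]. Under independence and dimension assumptions, we determined locally the closure of the linearizable systems in every $C^r$ topology: each additional derivative imposes exactly one more involutivity condition. With a clock and input integrators, approximation is possible for every smooth system on every compact set. Without added states, generic equilibria with three states and one input are an obstruction.

Two questions remain. The first is Conjecture 1. The second is to find the best accuracy that can be reached when the condition number of the linearizing map is bounded, which is the relevant constraint for control design.
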